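\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\lpn}{\mathsf{LPN}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\title{Nearly Lossless Hardness Amplification for (Sparse) LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We show that the success probability of a solver for Learning Parity with Noise ($\lpn$) can be raised from $\eps$ to $1-\delta$ with almost no change of parameters. The reduction of Aggarwal, Gupta and Li divides the dimension and the noise rate by $k=\Theta(\frac1\delta\log\frac1\eps)$. Ours keeps the number $m$ of samples, subtracts $O(\log\frac m{\eps\delta})$ from the dimension, and subtracts $O\big(\sqrt{\log(2/\eps\delta)/m}\big)$ from the square root of the noise rate. Its running time is polynomial in $\log(1/\delta)$. Over a fixed field, negligible $\delta$ can be reached in polynomial time with no loss of dimension at all.

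For $m=O(n)$ the amplification is strong enough to give worst-case errors. A solver with inverse-polynomial success on random errors yields, for almost every code, a decoder for \emph{every} error pattern, at the same rate and error weight up to factors $1-o(1)$. For Sparse-$\lpn$ we preserve the dimension and the sparsity exactly, and lose a factor $1+\gamma$ in the noise rate and the number of samples, for any fixed $\gamma>0$.
\end{abstract}

\section{Introduction}

\paragraph{Learning Parity with Noise $(\lpn)$.}
An instance of $\lpn$ is a pair $(A,As+e)$, where $A\in\F_q^{m\times n}$ and $s\in\F_q^n$ are uniform and $e$ is random noise of rate $\eta$. Finding $s$ amounts to decoding a random linear code. The presumed difficulty of this task underlies symmetric cryptography~\cite{BFKL93} and, for $m=O(n)$ and $\eta\approx n^{-1/2}$, public-key encryption~\cite{Ale03}.

\paragraph{Sparse Learning Parity with Noise.}
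In the sparse problem every equation involves $\sigma$ unknowns, usually a constant number~\cite{Ale03,ABW10}. Its difficulty is sensitive to both $\sigma$ and $m$, so a reduction should change them as little as possible.

\paragraph{Hardness amplification.}
Cryptographic applications need almost all instances to be hard. Aggarwal, Gupta and Li~\cite{AGZ26} derived this from the hardness of a $\delta$ fraction of instances, using the direct-product framework of Hirahara and Shimizu~\cite{HS23}. Their main theorem starts from a solver with success $\eps$ in dimension $N=kn$ and at noise rate $1-(1-\eta)^k\approx k\eta$, where $k=\Theta(\frac1\delta\log\frac1\eps)$. It produces a solver with success $1-\delta$ in dimension $n$ and at noise rate $\eta$, with the same number of samples. Since $k\le N$, the failure bound is never below $1/N$. In the sparse case the sparsity is also multiplied by $k$. Two questions remain.

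\begin{question}[Amplification without loss for $\lpn$]
Can inverse-polynomial success be amplified to overwhelming success while the dimension, the noise rate and the number of samples stay essentially fixed?
\end{question}

\begin{question}[Amplification without loss for Sparse-$\lpn$]
Does Sparse-$\lpn$ with a fixed sparsity $\sigma$ admit amplification to itself?
\end{question}

\paragraph{Our perspective: resampling a few dimensions.}
We answer both questions affirmatively. A direct product leaves the input intact as one of $k$ blocks. A solver that rejects a $\delta$ fraction of blocks still succeeds with probability $(1-\delta)^k$, which explains the factor $1/\delta$. We instead pass to a random subcode of small codimension, add a few random codewords, and hide the change by a random choice of basis.

\subsection{Our contributions and techniques}

\noindent\textbf{The main theorem.}
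Our basic reduction removes $j$ random dimensions from the code by guessing $j$ linear functions of the secret. It then adds $t+O(\log(m/\eps))$ random dimensions. Theorem~\ref{thm:main} shows that, for each error vector of suitable weight, it works for all but a
\[
q^{-(j+1)(t+1)/4}
\]
fraction of the matrices, at cost $q^{j+1}\mathrm{poly}(n,m,1/\eps)$. A spectral argument alone gives an exponent linear in $j+t$. We obtain the product from an entropy argument. In random bases, the entropy missing from a distribution on matrices is shared among the entries of a $(t+1)\times(j+1)$ block. If each entry misses little, then deleting $t$ rows and $j$ columns leaves a distribution that is not changed much by rank-one shifts, and such a distribution cannot be concentrated on a small set.

\vspace{0.5em}
\noindent\textbf{Sparse-$\lpn$.}
A change of basis destroys sparsity, so here we work with the rows. We first use the solver to select input rows that form a matrix on which it does well, inserting logarithmically many rows whose labels we guess. We then delete some rows at random and add a little noise. A reverse hypercontractive inequality, with a constant independent of $\eta$, shows that this handles almost all error vectors.

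\vspace{0.5em}
\noindent\textbf{Informal summary of results.}
Fix $q$ and put $L=\ln(4/\eps\delta)$. Each line of the table describes a solver with success $\eps$ on $m$ samples that suffices to solve $\lpn_{q,\eta,n,m}$ with failure probability $O(\delta)$. In the third line, this is on top of the failure probability of the best unbounded algorithm. The time column omits factors $\mathrm{poly}(n,m,1/\eps)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|lll}
 & dimension of the solver & noise rate of the solver & time\\\hline
\cite{AGZ26} & $kn$, with $k=\Theta(\frac1\delta\log\frac1\eps)$ & $1-(1-\eta)^k$ & $\mathrm{poly}(1/\delta)$\\
Theorem~\ref{thm:amp}(a) & $n+O(\log m+L)$ & $(\sqrt\eta+4\sqrt{L/m})^2$ & $\mathrm{polylog}(1/\delta)$\\
Theorem~\ref{thm:amp}(b) & $n$ & $(\sqrt\eta+4\sqrt{L/m})^2$ & $2^{O(\sqrt{\log(1/\delta)})}$\\
Corollary~\ref{cor:noise} & $n+O(\sqrt{mL/\eta})$ & $\eta$ & $\mathrm{polylog}(1/\delta)$
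\end{tabular}
\end{center}
\begin{itemize}
\item \textbf{Self-amplification for Search-$\lpn$.} The noise rate changes by a factor $1+o(1)$ whenever $L=o(\eta m)$. For example, suppose $\eps=1/\mathrm{poly}(n)$ and $\eta m=\omega(\log^2n)$, which covers both constant noise and the public-key regime. Then we reach $\delta=n^{-\log n}$ in polynomial time with the same $n$ and $m$. For constant $\eta$ and $m=\Theta(n)$, losing any constant factor greater than $1$ in dimension and noise gives $\delta=2^{-\Omega(n)}$.
\item \textbf{Worst-case errors.} For all but a $q^{-m}$ fraction of the codes, we list-decode every received word, up to almost the expected error weight of the solver (Theorem~\ref{thm:worst}). This takes polynomial time if we give up $O(m/\log n+\log(m/\eps))$ dimensions, and time $2^{O(\sqrt m)}\mathrm{poly}(1/\eps)$ if we give up none.
\item \textbf{Sparse case.} For any efficiently samplable distribution of rows, a factor $1+\gamma$ in noise and samples suffices to amplify in time $\mathrm{poly}(n,m,1/\eps,1/\delta)$ (Theorem~\ref{thm:sparse}).
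\item \textbf{Limits.} The exponent $(j+1)(t+1)$ has the best possible order when $t=\Omega(m)$ and $j=\Omega(\log(m/\eps))$. In Theorem~\ref{thm:amp}(b), a loss of order $m^{-1/2}$ in $\sqrt\eta$ is necessary unless $\lpn$ can be solved in time $m^{O(1+\sqrt{\eta m})}$ (Section~\ref{sec:limits}).
\end{itemize}

\subsection{Discussion and Comparison to Prior Work}

\paragraph{Relation to~\cite{AGZ26}.}
To our knowledge, \cite{AGZ26} is the strongest earlier amplification theorem for $\lpn$ that preserves the number of samples. That restriction matters. With $O(\eps^{-1}\log(1/\delta))$ times more samples one can simply run the solver on disjoint batches, and manufacturing such samples raises the noise rate considerably~\cite{Dot15}. For exactly sparse rows, \cite{AGZ26} reduces from a different problem, with expected row weight $\sigma$, to row weight $k\sigma$, and it needs $m\ge48n^3/\sigma^2$. Theorem~\ref{thm:sparse} has the same row distribution on both sides and no such condition. It does assume a fixed field, and it uses slightly more samples, which their theorem for approximately sparse rows does not.

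\paragraph{Relation to smoothing.}
The reductions of~\cite{BLVW19,YZ21} start from worst-case decoding, but need noise close to uniform or subexponentially many samples. Aggarwal et al.~\cite{AGN26} reach low noise by a win-win argument: for every code, one can either decode it or distinguish noisy words of its dual from uniform. Geier and Vasudevan~\cite{GV26} extend this to worst-case errors. These reductions add equations together and so multiply the noise rate. Our result on worst-case errors is incomparable. It has no second alternative and nearly preserves all parameters, but it applies to almost all codes. We do not obtain a reduction from worst-case codes.

\paragraph{Origin of the tools.}
Viewing a reduction as a sampler is the approach of~\cite{HS23}. Lemma~\ref{lem:append} is the standard spectral bound for inclusion of subspaces, and the spectrum of the rank-one walk is classical~\cite{Del78}. Couteau, Melissaris and Sajith~\cite{CMS26} use spectral gaps of low-rank walks for self-amplification in linear algebra. Changing the dimension of $\lpn$ by $O(\log n)$ is a familiar device; see, e.g.,~\cite[Appendix A]{LPQR26}. The new ingredient in the dense case is Lemma~\ref{lem:exchange}. In the sparse case, our row selection is inspired by computational concentration of measure~\cite{EMM20}, and enumerating a few labels also appears in~\cite{AGN26}. Lemma~\ref{lem:reverse} is an inequality of the type studied in~\cite{MOS13}. We prove it through the entropy formulation of~\cite{Kam15} and Marton's sequential coupling~\cite{Mar86}.

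\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:frame} proves two sampling lemmas about matrices, and Section~\ref{sec:dense} applies them to $\lpn$. Section~\ref{sec:sparse} treats Sparse-$\lpn$, with one inequality deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $q$ is prime, $\eps,\delta\in(0,1)$, and $|x|$ is the Hamming weight of a vector $x$. We write $\cB_w=\{e\in\F_q^m:|e|\le w\}$, and $\GL_n$ for the group of invertible $n\times n$ matrices over $\F_q$. The \emph{density} of a set is its probability under the uniform distribution. For $t<m$, a uniform $m\times t$ matrix has rank $t$ with probability at least $1-q^{t-m}\ge1/2$.

\subsection{Information Theory and Probability}
Entropy $H$ and relative entropy $\KL$ use natural logarithms. A sample from $\Ber_q(\eta)$ is uniform in $\F_q$ with probability $\eta$, and zero otherwise. Thus binary noise that flips a bit with probability $\eta$ is $\Ber_2(2\eta)$. The sum of independent samples from $\Ber_q(a)$ and $\Ber_q(b)$ has law $\Ber_q(1-(1-a)(1-b))$.

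\begin{lemma}[Chernoff's Bounds]\label{lem:chernoff}
Let $X$ be binomial with mean $\mu$, and let $x,L>0$. Then $\Pr[X\ge\mu+x]\le\exp(-\frac{x^2}{2\mu+x})$ and $\Pr[X\le\mu-x]\le\exp(-\frac{x^2}{2\mu})$. In particular, each of the events $\sqrt X>\sqrt\mu+\sqrt L$ and $\sqrt X<\sqrt\mu-\sqrt{2L}$ has probability at most $\exp(-L)$.
\end{lemma}

For functions on a space of matrices, expectations and inner products refer to the uniform distribution. The Fourier coefficients are $\widehat f(M)=\E_Xf(X)\omega^{-\mathrm{tr}(M^{\top}X)}$, where $\omega$ is a primitive $q$-th root of unity.

\subsection{Variants of $\lpn$}
\begin{definition}[$\lpn^{\cD}_{q,\eta,n,m}$]
Let $\cD$ be a distribution on $\F_q^n$. Draw the $m$ rows of $A$ from $\cD$, a uniform $s\in\F_q^n$, and $e\sim\Ber_q(\eta)^m$, all independently. The task is to output $s$ on input $(A,As+e)$.
\end{definition}
We omit $\cD$ when it is uniform. Sparse-$\lpn$ is the case where $\cD$ is uniform on the vectors of weight $\sigma$. Reductions know all parameters and can sample uniform and Bernoulli variables. Oracles may be randomized, use fresh randomness in each call, and cost one step per call.

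\subsection{Decodability}
Let $\opt$ be the largest success probability of any algorithm, of any running time, on the problem being solved. For uniform rows, $\eta<\frac14(1-\frac1q)$ and $m>2n/(1-H_q(4\eta))$, where $H_q$ is the $q$-ary entropy function, one has $\opt\ge1-q^{-n}-\exp(-\eta m/3)$~\cite[Corollary 2]{AGZ26}. The next lemma lets us avoid hypotheses of this kind.

\begin{lemma}\label{lem:list}
Suppose an algorithm for $\lpn^{\cD}_{q,\eta,n,m}$, on input $(A,b)$, outputs a list that contains $s$ with probability at least $1-\delta$. Then a member $v$ of the list minimizing $|b-Av|$ equals $s$ with probability at least $\opt-\delta$.
\end{lemma}
\begin{proof}
Condition on $(A,b)$ and on the list $\mathcal L$. The posterior $\pi(v)$ of the secret does not depend on $\mathcal L$, and it is nonincreasing in $|b-Av|$. If $\mathcal L$ contains a maximizer of $\pi$, we succeed with probability $\max\pi$. Otherwise $\max\pi\le\pi(\F_q^n\setminus\mathcal L)$. In both cases we succeed with probability at least $\max\pi-\pi(\F_q^n\setminus\mathcal L)$, whose expectation is at least $\opt-\delta$.
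\qed\end{proof}

\section{Hardness Self-Amplification from Resampling Dimensions}\label{sec:frame}
Call a function $p$ on $\F_q^{m\times N}$ \emph{invariant} if $p(XG)=p(X)$ for all $X$ and all $G\in\GL_N$. A set is invariant if its indicator is.

\subsection{Adding Dimensions}
\begin{lemma}\label{lem:append}
Let $p:\F_q^{m\times N}\to[0,1]$ be invariant with $\E p\ge\alpha>0$, and let $0\le r<N$. For $Y\in\F_q^{m\times(N-r)}$ put $\bar p(Y)=\E_Rp([Y\mid R])$, where $R\in\F_q^{m\times r}$ is uniform. Then $\bar p$ is invariant, and $\{\bar p<\alpha/2\}$ has density at most $4q^{-r}/\alpha$.
\end{lemma}
\begin{proof}
Invariance of $\bar p$ follows by taking $G$ block diagonal. The variance of $\bar p$ is the sum of $|\widehat p(M)|^2$ over the nonzero $M$ whose last $r$ columns vanish. Invariance of $p$ gives $\widehat p(MG)=\widehat p(M)$. Hence, for uniform $G\in\GL_N$,
\[
\mathrm{Var}(\bar p)=\sum_{M\ne0}|\widehat p(M)|^2\Pr_G[\text{the last $r$ columns of $MG$ vanish}].
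\]
A nonzero row of $M$ is sent to a uniform nonzero vector, so each probability is at most $(q^{N-r}-1)/(q^N-1)\le q^{-r}$. Thus $\mathrm{Var}(\bar p)\le q^{-r}\E p^2\le q^{-r}\E p$. Since $\E\bar p=\E p$, Chebyshev's inequality finishes the proof.
\qed\end{proof}

\subsection{Exchanging Dimensions}
\begin{lemma}\label{lem:exchange}
Let $0\le j<n$ and $0\le t<m$, and let $S\subseteq\F_q^{m\times(n-j+t)}$ be invariant with density at most $\frac1{36q}$. Let $V$ be a uniform $n\times(n-j)$ matrix of rank $n-j$, and let $U\in\F_q^{m\times t}$ be uniform and independent of $V$. Then all but a $q^{-(j+1)(t+1)/4}$ fraction of $A\in\F_q^{m\times n}$ satisfy
\[
\Pr_{V,U}\big[\,[AV\mid U]\notin S\,\big]\ge\frac1{72q}.
\]
\end{lemma}
\begin{proof}
Put $\beta=\frac1{36q}$. From now on let $U$ be uniform among the matrices of rank $t$, and let $B$ be the set of $A$ with $\Pr_{V,U}[[AV\mid U]\notin S]<\beta$. Rank $t$ has probability at least $1/2$, so every $A\notin B$ satisfies the conclusion. Assume $B\neq\emptyset$ and write its density as $\exp(-(j+1)(t+1)d)$. We must show that $\exp(-d)\le q^{-1/4}$.

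Let $X\in B$, $P\in\GL_m$ and $Q\in\GL_n$ be uniform and independent. We realize $U$ and $V$ by writing $P=[U\mid U']$ and $Q=[V'\mid V]$. Let $Z=P^{-1}XQ$, and let $Y$ be obtained from $Z$ by deleting the first $t$ rows and the first $j$ columns. Entropies below are taken over $X$, with $(P,Q)$ fixed.

\emph{Step 1: one entry of $Y$ is hard to predict.} Let $Z_{\rm out}$ denote the entries of $Z$ outside its top left $(t+1)\times(j+1)$ block. We have
\[
H(Z)=mn\ln q-(j+1)(t+1)d,\qquad H(Z_{\rm out})\le\big(mn-(j+1)(t+1)\big)\ln q.
\]
The chain rule and subadditivity therefore give
\[
\sum_{a\le t+1}\ \sum_{b\le j+1}\big(\ln q-H(Z_{ab}\mid Z_{\rm out})\big)\le(j+1)(t+1)d.
\]
Permuting the first $t+1$ columns of $P$, or the first $j+1$ columns of $Q$, preserves the law of $(P,Q)$. So all summands have the same expectation, which is at most $d$. Now $Y_{11}=Z_{t+1,j+1}$, and the remaining entries $Y_{\rm rest}$ of $Y$ belong to $Z_{\rm out}$. Dropping part of the conditioning cannot lower entropy, so
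\begin{equation}\label{eq:entry}
\E_{P,Q}\big[\ln q-H(Y_{11}\mid Y_{\rm rest})\big]\le d.
\end{equation}

\emph{Step 2: from entropy to a quadratic form.} For fixed $(P,Q)$ let
\[
h(y)=\sqrt{q^{(m-t)(n-j)}\Pr_X[Y=y]},
\]
so that $\E h^2=1$. For a matrix $F$ let $T_Fh(y)=\E_{c\in\F_q}h(y+cF)$. Let $F_0$ have a $1$ in position $(1,1)$ and zeros elsewhere. If $\pi$ is the conditional law of $Y_{11}$ given $Y_{\rm rest}$, then
\[
\langle h,T_{F_0}h\rangle=\E_{Y_{\rm rest}}\Big[\frac1q\Big(\sum_c\sqrt{\pi(c)}\Big)^2\Big].
\]
By Jensen's inequality, $\sum_c\sqrt{\pi(c)}=\E_{c\sim\pi}\pi(c)^{-1/2}\ge\exp(H(\pi)/2)$. Applying Jensen's inequality again and using~\eqref{eq:entry},
\begin{equation}\label{eq:lower}
\E_{P,Q}\langle h,T_{F_0}h\rangle\ge\exp(-d).
\end{equation}

\emph{Step 3: the rank-one walk.} Replace $P$ by $P\,\mathrm{diag}(I_t,P_0)$ and $Q$ by $Q\,\mathrm{diag}(I_j,Q_0)$, where $P_0\in\GL_{m-t}$ and $Q_0\in\GL_{n-j}$ are uniform and independent. This preserves the law of $(P,Q)$ and turns $Y$ into $P_0^{-1}YQ_0$. So in~\eqref{eq:lower} we may replace $F_0$ by $P_0F_0Q_0^{-1}=uv^{\top}$, where $u,v$ are uniform nonzero vectors, independent of each other and of $(P,Q)$. For $M\ne0$ we have $\Pr[u^{\top}Mv\ne0]\ge(1-1/q)^2$. Hence
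\begin{equation}\label{eq:spectral}
\E_{u,v}\langle h,T_{uv^{\top}}h\rangle=\sum_M|\widehat h(M)|^2\Pr_{u,v}[u^{\top}Mv=0]\le(\E h)^2+\frac2q-\frac1{q^2}.
\end{equation}

\emph{Step 4: $Y$ is concentrated on a small set.} Let $S_P=\{y:[U'y\mid U]\in S\}$. Every $W\in\F_q^{m\times(n-j)}$ is uniquely of the form $Uz+U'y$, and column operations turn $[W\mid U]$ into $[U'y\mid U]$. So $[W\mid U]\in S$ if and only if $y\in S_P$.

Taking $W$ uniform shows that the density $\beta_P$ of $S_P$ equals $\Pr_W[[W\mid U]\in S]$. Thus $\E_P\beta_P\le2\beta$, where the factor $2$ accounts for the rank condition on $U$. Taking $W=XV$, for which $y=Y$, shows that $\E_{P,Q}\Pr_X[Y\notin S_P]<\beta$, by the definition of $B$. By Cauchy--Schwarz on $S_P$ and on its complement,
\[
\E h\le\sqrt{\beta_P}+\sqrt{\Pr_X[Y\notin S_P]}.
\]
Therefore $\E_{P,Q}(\E h)^2\le4\beta+2\beta=\frac1{6q}$. Together with~\eqref{eq:lower} and~\eqref{eq:spectral}, this gives
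\[
\exp(-d)\le\frac{13}{6q}-\frac1{q^2}\le q^{-1/4}.
\]
For $q=2$ the last inequality holds because $(6/5)^4>2$. For $q\ge3$ it holds because $3^{3/4}>13/6$.
\qed\end{proof}

\section{Hardness Self Amplification for Search-$\lpn$}\label{sec:dense}
In this section we use the quantities
\[
\alpha=\frac{\eps}{2(m+1)},\qquad K=\frac{288\,q(m+1)}{\eps}=\frac{144\,q}{\alpha},\qquad r=\lceil\log_qK\rceil.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cO$ solve $\lpn_{q,\eta',N,m}$ with probability at least $\eps$, and let $w\ge0$ satisfy
\begin{equation}\label{eq:w}
\Pr_{e'\sim\Ber_q(\eta')^m}\big[\,|e'|<w\,\big]\le\eps/2.
\end{equation}
Let $0\le j<n$ and $t\ge0$ be integers with $N\ge n-j+t+r$. There is a $\mathrm{poly}(N,m,\log q)$-time reduction $\cR$, making one call to $\cO$, such that the following hold for every $e\in\cB_w$.
\begin{enumerate}
\item[(i)] If $t<m$, then all but a $q^{-(j+1)(t+1)/4}$ fraction of $A\in\F_q^{m\times n}$ satisfy
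\[
\Pr[\cR(A,As+e)=s]\ge q^{-j}/K\qquad\text{for all }s\in\F_q^n.
\]
\item[(ii)] If $j=0$, then all but a $q^{-t-1}$ fraction of $A$ satisfy $\Pr[\cR(A,As+e)=s]\ge\alpha/2$ for all $s$.
\end{enumerate}
\end{theorem}

We first modify the oracle so that it accepts any fixed error in $\cB_w$ and has an invariant success probability. The lemmas of Section~\ref{sec:frame} then apply.

\begin{lemma}\label{lem:sym}
There is a $\mathrm{poly}(N,m,\log q)$-time algorithm $\cO'$, making one call to $\cO$, with the following property. For every $e\in\cB_w$, the function $p_e(X)=\Pr[\cO'(X,Xs+e)=s]$ on $\F_q^{m\times N}$ does not depend on $s$, is invariant, and has mean at least $\alpha$.
\end{lemma}
\begin{proof}
On input $(X,b)$, choose uniformly $G\in\GL_N$, $z\in\F_q^N$, $\ell\in\{0,\dots,m\}$, $\nu\in\F_q^m$, and an $m\times m$ monomial matrix $\Pi$ (a permutation matrix times an invertible diagonal matrix). Let $\nu^{(\ell)}$ agree with $\nu$ on the first $\ell$ coordinates and vanish elsewhere. Put
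\[
X'=\Pi XG,\qquad b'=\Pi(b+\nu^{(\ell)})+X'z,
\]
and output $G(\cO(X',b')-z)$.

If $b=Xs+e$, then $b'=X's'+\Pi(e+\nu^{(\ell)})$, where $s'=G^{-1}s+z$ is uniform and independent of $(G,\ell,\nu,\Pi)$. We succeed exactly when $\cO$ returns $s'$. So $p_e$ does not depend on $s$, and it is invariant because $G$ is uniform.

Now let $X$ be uniform. Then $X'$, $s'$ and the new error are independent, and $X'$ is uniform. The new error is uniform given its weight $W_\ell=|e+\nu^{(\ell)}|$. Let $\eps_u$ be the success probability of $\cO$ when the error is uniform of weight $u$. Then
\[
\E p_e=\frac1{m+1}\sum_u\eps_u\sum_{\ell=0}^m\Pr[W_\ell=u].
\]
The sequence $W_0,\dots,W_m$ starts at $|e|\le w$ and moves by at most one in each step. It therefore visits an integer $u\ge w$ whenever $W_m\ge u$. Moreover $W_m$ is the weight of a uniform vector, so it stochastically dominates $|e'|$. For $u\ge w$ the inner sum is thus at least $\Pr[|e'|\ge u]\ge\Pr[|e'|=u]$. Finally, $\sum_{u\ge w}\eps_u\Pr[|e'|=u]\ge\eps/2$ by~\eqref{eq:w}.
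\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
On input $(A,b)$, the reduction $\cR$ does the following.
\begin{enumerate}
\item Choose a uniform $Q=[V'\mid V]\in\GL_n$, where $V'$ has $j$ columns, and a uniform guess $s_1\in\F_q^j$.
\item Choose a uniform $R\in\F_q^{m\times(N-n+j)}$ and run $\cO'$ on $([AV\mid R],\ b-AV's_1)$.
\item Let $s_2$ be the first $n-j$ coordinates of the answer, and output $V's_1+Vs_2$.
\end{enumerate}
Let $b=As+e$ and $Q^{-1}s=(s_1^*,s_2^*)$. The guess equals $s_1^*$ with probability $q^{-j}$, independently of $Q$ and $R$. In that case $b-AV's_1=[AV\mid R](s_2^*,0)+e$. Hence, for every $s$,
\[
\Pr[\cR(A,As+e)=s]\ge q^{-j}\E_{V,R}\,p_e([AV\mid R]).
\]

For (i), let $\bar p_e$ be the average of $p_e$ over the last $N-(n-j+t)\ge r$ columns. By Lemma~\ref{lem:append}, the set $S=\{\bar p_e<\alpha/2\}$ is invariant and has density at most $4/(\alpha K)=\frac1{36q}$. Let $U$ be the first $t$ columns of $R$. By Lemma~\ref{lem:exchange}, all but the stated fraction of $A$ satisfy
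\[
\E_{V,R}\,p_e([AV\mid R])=\E_{V,U}\,\bar p_e([AV\mid U])\ge\frac1{72q}\cdot\frac\alpha2=\frac1K.
\]

For (ii), $V$ is invertible, so $p_e([AV\mid R])=p_e([A\mid R])$. Apply Lemma~\ref{lem:append} to the last $N-n\ge t+r$ columns. The exceptional fraction is at most $4q^{-t}/(\alpha K)\le q^{-t-1}$.
\qed\end{proof}

\subsection{Random Errors}
\begin{theorem}\label{thm:amp}
Let $L=\ln(4/\eps\delta)$, and let $\eta,\eta'\in[0,1]$ satisfy $\sqrt{\eta'}\ge\sqrt\eta+4\sqrt{L/m}$. Suppose we are given an oracle that solves $\lpn_{q,\eta',N,m}$ with probability $\eps$.
\begin{enumerate}
\item[(a)] If $N\ge n+r+\lceil\log_q(2/\delta)\rceil$, then $\lpn_{q,\eta,n,m}$ can be solved with probability $1-\delta$, using $O(\frac m\eps\log\frac2\delta)$ oracle calls and time $\mathrm{poly}(N,m,\log q)$ per call.
\item[(b)] If $N=n\le m$, then $\lpn_{q,\eta,n,m}$ can be solved with probability $\opt-\delta$ in time $q^{O(1+\sqrt{\log_q(1/\delta)})}\,\mathrm{poly}(m,1/\eps)$.
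\end{enumerate}
\end{theorem}
\begin{proof}
The expected error weights $\mu=(1-\frac1q)\eta m$ and $\mu'=(1-\frac1q)\eta'm$ satisfy
\begin{equation}\label{eq:gap}
\sqrt{\mu'}-\sqrt\mu\ge2\sqrt{2L}\ge\sqrt L+\sqrt{2L}.
\end{equation}
Take $w=(\sqrt\mu+\sqrt L)^2$. By Lemma~\ref{lem:chernoff}, condition~\eqref{eq:w} holds, and the input error $e$ lies in $\cB_w$ except with probability $\delta/4$. Fix such an $e$. The input matrix $A$ is still uniform.

(a) Use Theorem~\ref{thm:main}(ii) with $t=\lceil\log_q(2/\delta)\rceil$. The matrix is exceptional with probability at most $\delta/4$. If it is not, then $\lceil\frac2\alpha\ln\frac4\delta\rceil$ runs of $\cR$ produce $s$ except with probability $\delta/4$. We output any candidate $v$ with $|b-Av|\le w$.

It remains to show that a wrong candidate is unlikely to pass this test. We first bound $|\cB_w|$. Give $\cO'$ an instance whose matrix, secret in $\F_q^N$, and error in $\cB_w$ are all uniform. It recovers the secret, and hence the error, with probability at least $\alpha$. For a fixed matrix its input takes at most $q^m$ values, so $\alpha\le q^m/(q^N|\cB_w|)$. For $x\ne0$ the vector $Ax+e$ is uniform. Therefore
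\[
\Pr_A\big[\exists x\ne0:\ Ax+e\in\cB_w\big]\le q^{n-m}|\cB_w|\le q^{n-N}/\alpha\le\delta/4 .
\]
The four failure probabilities add up to at most $\delta$.

(b) Let $t=\lceil2\sqrt{\log_q(4/\delta)}\,\rceil$ and $j=t+r$, so that $q^j\le q^{t+1}K$. If $j\ge n$, list all $q^n$ vectors. Otherwise $t<m$, and Theorem~\ref{thm:main}(i) applies with exceptional fraction at most $q^{-t^2/4}\le\delta/4$. Then $\lceil q^jK\ln\frac4\delta\rceil$ runs of $\cR$ give a list that contains $s$ with overall probability at least $1-\delta$. In both cases we conclude by Lemma~\ref{lem:list}.
\qed\end{proof}

The whole loss can also be moved into the dimension.

\begin{corollary}\label{cor:noise}
Let $L=\ln(4/\eps\delta)$, $\ell=\lceil8\sqrt{mL/\eta}\,\rceil<m$, and $N\ge n+\ell+r+\lceil\log_q(2/\delta)\rceil$. Given an oracle that solves $\lpn_{q,\eta,N,m}$ with probability $\eps$, one can solve $\lpn_{q,\eta,n,m}$ with probability $1-2\delta$, at the cost stated in Theorem~\ref{thm:amp}(a).
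\end{corollary}
\begin{proof}
Let $(A,b=As+e)$ be the first $m-\ell$ samples. For uniform $R\in\F_q^{(m-\ell)\times\ell}$ and $G\in\GL_{n+\ell}$, form
\[
\widetilde A=\begin{pmatrix}A&R\\0&I_\ell\end{pmatrix}G,\qquad\widetilde b=(b,0).
\]
This instance has dimension $n+\ell$, secret $G^{-1}(s,0)$ and error $(e,0)$. The error weight is binomial with mean $\mu=(1-\frac1q)\eta(m-\ell)$. Since $\sqrt m-\sqrt{m-\ell}\ge\ell/(2\sqrt m)$, inequality~\eqref{eq:gap} holds with $\mu'=(1-\frac1q)\eta m$.

The matrix $\widetilde A$ is independent of $e$. It is uniform conditioned on its last $\ell$ rows being linearly independent, an event of probability at least $1/2$. The two bad events for the matrix in the proof of Theorem~\ref{thm:amp}(a) do not involve the secret. So that proof applies, with their probabilities at most doubled.
\qed\end{proof}

\subsection{Worst-Case Errors}
The exceptional set in Theorem~\ref{thm:main}(i) is small enough for a union bound over all errors. The error may then be chosen after the code.

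\begin{theorem}\label{thm:worst}
Fix $q$, and let $m\ge n\ge2^{10}$. Suppose we are given an oracle that solves $\lpn_{q,\eta',N,m}$ with probability $\eps$. Assume that $\mu'=(1-\frac1q)\eta'm\ge2\ln(2/\eps)$, and let $w=\big(\sqrt{\mu'}-\sqrt{2\ln(2/\eps)}\big)^2$. Consider the following two settings.
\begin{enumerate}
\item[(a)] $N\ge n+r+\lceil8m/\log_2n\rceil$, with running time $\mathrm{poly}(N,m,1/\eps)$.
\item[(b)] $N=n$, with running time $2^{O(\sqrt m)}\,\mathrm{poly}(1/\eps)$.
\end{enumerate}
In each setting there is an algorithm such that, for all but a $q^{-m}$ fraction of $A\in\F_q^{m\times n}$ and for \emph{every} $b\in\F_q^m$, it outputs $\{s:|b-As|\le w\}$ with probability at least $1-q^{-n}$.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:w} holds by Lemma~\ref{lem:chernoff}. For (a), take $j=\lceil\log_2n\rceil$ and $t=\lceil8m/\log_2n\rceil$. For (b), take $t=\lceil\sqrt{8m}\,\rceil$ and $j=t+r$; if $j\ge n$, exhaustive search is fast enough. We may thus assume $j<n$, $t<m$ and $(j+1)(t+1)\ge8m$.

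The union over $e\in\cB_w$ of the exceptional sets of Theorem~\ref{thm:main}(i) has density at most $q^m\cdot q^{-2m}$. Fix $A$ outside it, and any $b$. Each $s$ with $|b-As|\le w$ is output by $\cR(A,b)$ with probability at least $q^{-j}/K$. Run $\cR$ a total of $\lceil2nq^jK\ln q\rceil$ times and keep the candidates within distance $w$. Each of the at most $q^n$ solutions is missed with probability at most $q^{-2n}$.
\qed\end{proof}

If $\eps=1/\mathrm{poly}(n)$, $m=o(n\log n)$ and $\eta'm=\omega(\log n)$, then (a) applies with $N=(1+o(1))n$ and $w=(1-o(1))\mu'$.

\subsection{Limits on Further Improvement}\label{sec:limits}
\begin{proposition}
If $j+r+1\le n$, then no algorithm achieves the success probability of Theorem~\ref{thm:main}(i) with an exceptional fraction below $q^{-(j+r+1)m}$.
\end{proposition}
\begin{proof}
If the first $j+r+1$ columns of $A$ vanish, then $q^{j+r+1}$ secrets give the same input. One of them is output with probability at most $q^{-j-r-1}<q^{-j}/K$.
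\qed\end{proof}

\begin{proposition}
Fix $q$, and let $m\ge n+2$ and $\eta\le1/4$. Suppose a reduction running in time $T$ does the following for every $\eta_*\le\eta$. Given any solver with success at least $1/2$ for $\lpn_{q,\eta_*',n,m}$, where $\sqrt{\eta_*'}=\sqrt{\eta_*}+\frac1{12\sqrt m}$, it solves $\lpn_{q,\eta_*,n,m}$ with probability at least $3/4$. Then $\lpn_{q,\eta,n,m}$ can be solved with probability $1/2$, without an oracle, in time $T^{O(\sqrt{\eta m})}\,\mathrm{poly}(m)$.
\end{proposition}
\begin{proof}
For $a,b\le1/2$ we have $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$. Coins of bias $a$ and $b$ therefore have Hellinger affinity $\sqrt{ab}+\sqrt{(1-a)(1-b)}\ge1-(\sqrt a-\sqrt b)^2$. Affinity is multiplicative over independent coordinates, and affinity $\rho$ implies statistical distance at most $\sqrt{1-\rho^2}$. So the instance distributions at noise rates $a$ and $b$ are within distance $\sqrt{2m}\,|\sqrt a-\sqrt b|$. This is below $1/4$ when $|\sqrt a-\sqrt b|\le\frac1{6\sqrt m}$.

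Let $\sqrt{\eta_i}=i/(12\sqrt m)$. At $\eta_0=0$, Gaussian elimination succeeds with probability at least $3/4$. A solver with success $3/4$ at $\eta_i$ has success at least $1/2$ at $\eta_{i+2}$. The reduction turns it into a solver with success $3/4$ at $\eta_{i+1}$, and multiplies the running time by $O(T)$. Continue up to $i=\lfloor12\sqrt{\eta m}\rfloor$; all the rates used are below $1/2$. The last solver has success at least $1/2$ at $\eta$.
\qed\end{proof}

For constant $\eta$, $m=O(n)$ and polynomial $T$, this would be a $2^{O(\sqrt n\log n)}$-time algorithm. The known algorithms in this range take exponential time (see~\cite{AGN26} for references).

\section{Hardness of Sparse Search-$\lpn$}\label{sec:sparse}
\begin{theorem}\label{thm:sparse}
Fix $q$ and $\gamma\in(0,1]$. Let $\cD$ be a distribution on $\F_q^n$ that can be sampled in polynomial time, let $0<\eta\le1/2$, and let
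\[
(1+\gamma)\eta\le\eta'\le1,\qquad M\ge\max\Big\{(1+\gamma)m,\ \frac{28}\gamma\ln\frac{12}\delta\Big\}.
\]
Given an oracle that solves $\lpn^{\cD}_{q,\eta',n,m}$ with probability $\eps$, one can solve $\lpn^{\cD}_{q,\eta,n,M}$ with probability $\opt-\delta$ in time $\mathrm{poly}(n,M,1/\eps,1/\delta)$. The polynomial does not depend on $\eta$.
\end{theorem}

The theorem covers rows of weight exactly $\sigma$, for every $\sigma$, as well as the approximately sparse rows of~\cite{AGZ26}. Throughout this section $g=\gamma/14$. We deal first with the matrix and then with the error.

\subsection{Selecting the Rows}
\begin{lemma}\label{lem:rows}
Let $p:(\F_q^n)^k\to[0,1]$ have mean at least $\alpha>0$ under $\cD^k$, and suppose we can flip a coin of bias $p(A)$ for any $A$. Let $\theta=\alpha\delta/24$, $(1-4g)M\ge k$ and $M\ge\frac2g\ln\frac4\delta$. There is a $\mathrm{poly}(n,M,1/\theta)$-time algorithm that takes $M$ independent rows from $\cD$ and, with probability at least $1-\delta$, outputs a matrix $A'$ with $k$ rows such that
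\begin{itemize}
\item $p(A')\ge\theta$, and
\item apart from at most $\log_{1+g}(1/\theta)$ \emph{inserted} rows, the rows of $A'$ are taken from distinct input positions.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi=g/(6k)$. For a sequence $z$ of at most $k$ rows, let $v(z)$ be $\theta$ plus the expectation of $p$ over completions of $z$ by rows from $\cD$. Then $\theta\le v\le2$, and $v(z)=\E_{a\sim\cD}v(za)$ when $z$ has fewer than $k$ rows.

\emph{Preparation.} When we first need $v(z)$, we compute an empirical estimate $\hat v(z)$ and store it. For the analysis, regard all estimates as drawn in advance. There are at most $2q^{nk}$ sequences. By Hoeffding's inequality, polynomially many flips per estimate ensure, except with probability $\delta/4$, that $|\hat v(z)-v(z)|\le\xi\theta$ for all $z$. Assume this holds. The ratios $\rho_z(a)=\hat v(za)/\hat v(z)$ then satisfy
\[
0<\rho_z(a)\le3/\theta,\qquad\E_{a\sim\cD}\rho_z(a)\ge\frac{1-\xi}{1+\xi}\ge1-2\xi.
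\]
Call $a$ a \emph{booster} for $z$ if $\rho_z(a)>1+g$. Draw a pool of polynomially many fresh rows from $\cD$. By a union bound, except with probability $\delta/4$, the pool contains a booster for every $z$ whose boosters have $\cD$-measure at least $\xi\theta/3$. Assume this too, and fix the estimates and the pool.

\emph{The algorithm.} Start with $z$ empty and repeat the following $k$ times.
\begin{enumerate}
\item If the pool contains a booster for $z$, append it as an inserted row. It stays in the pool.
\item Otherwise read unused input rows one at a time, accepting $a$ with probability $\min\{\rho_z(a),1+g\}/(1+g)$. Append the first accepted row.
\end{enumerate}
The algorithm gives up if the input runs out. We analyze it on an infinite input and then bound the number of rows read. Whenever step 2 is used,
\begin{equation}\label{eq:accept}
\E_{a\sim\cD}\min\{\rho_z(a),1+g\}\ge1-2\xi-\frac3\theta\cdot\frac{\xi\theta}3=1-3\xi.
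\end{equation}

\emph{The output.} Let $\Phi=(1+g)^I/\hat v(z)$, where $I$ counts the rows inserted so far. Step 1 decreases $\Phi$. By~\eqref{eq:accept}, the row accepted in step 2 has density at most $\rho_z/(1-3\xi)$ with respect to $\cD$. That step multiplies $\Phi$ by $1/\rho_z(a)$, whose expectation is therefore at most $1/(1-3\xi)$. At the end,
\[
\E\Phi\le\frac{(1-3\xi)^{-k}}{\hat v(\emptyset)}\le\frac1{(1-g/2)\alpha}\le\frac2\alpha.
\]
By Markov's inequality, $\Phi\le8/(\alpha\delta)=1/(3\theta)$ except with probability $\delta/4$. In that case $\hat v(A')\ge3\theta$, so $p(A')\ge\theta$. Also $(1+g)^I\le1/\theta$, because $\hat v\le3$.

\emph{The number of rows read.} By~\eqref{eq:accept}, each row read is rejected with conditional probability at most $1-\frac{1-3\xi}{1+g}\le2g$. Needing more than $M$ rows requires at least $M-k\ge4gM$ rejections among the first $M$. By Lemma~\ref{lem:chernoff} and stochastic domination, this has probability at most $\exp(-2gM/3)\le\delta/4$.
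\qed\end{proof}

\subsection{Rerandomizing the Error}
We cannot resample a coordinate of the error, since we do not know it. We can, however, delete its equation or add noise to it. The next lemma shows that these two operations suffice. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:reverse}
There is a constant $C=C(q,g)$ such that the following holds for all $k$ and all $\eta\in(0,1/2]$. Let $X\sim\Ber_q(\eta)^k$. Independently for each $i$, let $Y_i=\bot$ with probability $g$, and otherwise let $Y_i$ be $X_i$ plus a fresh sample from $\Ber_q(g\eta)$. Then for all sets $B$ and $S$,
\[
\Pr[X\in B,\ Y\in S]\ge\big(\Pr[X\in B]\,\Pr[Y\in S]\big)^C.
\]
\end{lemma}

\subsection{Putting Everything Together}
\begin{proof}[of Theorem~\ref{thm:sparse}]
Let $k=\lceil m/(1-2g)\rceil$. Define an algorithm $\cO_1$ on $k$ samples $(A,b)$ as follows.
\begin{enumerate}
\item Delete each sample with probability $g$, and add $\Ber_q(g\eta)$ noise to each remaining label. Fail if fewer than $m$ samples remain.
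\item Add further independent noise, at the rate that raises $1-(1-\eta)(1-g\eta)\le(1+g)\eta$ to $\eta'$.
\item Choose a uniform $z\in\F_q^n$ and add $\langle a,z\rangle$ to the label of each row $a$. Call the oracle on the first $m$ remaining samples, and subtract $z$ from its answer.
\end{enumerate}
By step 3, $f(A,e)=\Pr[\cO_1(A,As+e)=s]$ does not depend on $s$. In the notation of Lemma~\ref{lem:reverse}, $f(A,e)=\E[G_A(Y)\mid X=e]$, where $G_A(Y)\in[0,1]$ is the success probability given the outcome $Y$ of step 1. Put $p(A)=\E_ef(A,e)=\E G_A(Y)$, with $e\sim\Ber_q(\eta)^k$. We can flip a coin of bias $p(A)$ by choosing $s$ and $e$ ourselves. By Markov's inequality, at most $2gk$ samples are deleted with probability at least $1/2$. So $p$ has mean at least $\eps/2$ under $\cD^k$.

We have $gM\ge1$ and $(1-5g)(1-2g)\ge1-\gamma/2\ge1/(1+\gamma)$. Hence $(1-4g)M\ge m/(1-2g)+1\ge k$. Apply Lemma~\ref{lem:rows} to the input rows, with $\alpha=\eps/2$ and failure probability $\delta/3$, so that $\theta=\eps\delta/144$. We stop if there are more than $\log_{1+g}(1/\theta)$ inserted rows. Suppose the algorithm of the lemma succeeds and returns $A'$.

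That algorithm never reads the labels, so the errors of the selected samples are still independent $\Ber_q(\eta)$ variables. For the analysis, give each inserted row a fresh error of the same law. This defines $e'\sim\Ber_q(\eta)^k$, independent of $A'$. We know $A's+e'$ except in the inserted positions. We enumerate all values there, of which there are at most $q^{\log_{1+g}(1/\theta)}=\mathrm{poly}(1/\theta)$.

Let $\kappa=\frac\theta2(\theta\delta/6)^C$, $B=\{x:f(A',x)<\kappa\}$ and $S=\{y:G_{A'}(y)\ge\theta/2\}$. Since $p(A')\ge\theta$, we have $\Pr[Y\in S]\ge\theta/2$. If $\Pr[X\in B]\ge\delta/3$, then Lemma~\ref{lem:reverse} gives
\[
\kappa>\E\big[\mathbf 1_B(X)f(A',X)\big]\ge\frac\theta2\Pr[X\in B,\ Y\in S]\ge\kappa,
\]
which is impossible. So $f(A',e')\ge\kappa$ except with probability $\delta/3$.

Run $\cO_1$ a total of $\lceil\kappa^{-1}\ln(3/\delta)\rceil$ times on each enumerated labelling. The resulting list contains $s$ with overall probability at least $1-\delta$. Lemma~\ref{lem:list}, applied to the original $M$ samples, completes the proof.
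\qed\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:reverse}}\label{app}
Let $P$ be the law of one pair $(X_i,Y_i)$, with marginals $P_X$ and $P_Y$. Constants hidden by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $q$ and $g$.

\begin{claim}
Any distributions $Q_X$ on $\F_q$ and $Q_Y$ on $\F_q\cup\{\bot\}$ have a coupling $Q$ with $\KL(Q\|P)\le C\Delta$, where $\Delta=\KL(Q_X\|P_X)+\KL(Q_Y\|P_Y)$.
\end{claim}

The claim implies the lemma as follows. We may assume that $B$ and $S$ are nonempty. Let $\mu$ be the law of $X$ given $X\in B$, and $\nu$ the law of $Y$ given $Y\in S$. Generate pairs $(x_i,y_i)$ in order, each time applying the claim to $\mu(\cdot\mid x_{<i})$ and $\nu(\cdot\mid y_{<i})$. The resulting law $\Lambda$ has marginals $\mu$ and $\nu$, so it is supported on $B\times S$. By the chain rule,
\[
\ln\frac1{P^k(B\times S)}\le\KL(\Lambda\|P^k)\le C\big(\KL(\mu\|P_X^k)+\KL(\nu\|P_Y^k)\big)=C\ln\frac1{P_X^k(B)P_Y^k(S)}.
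\]

\begin{proof}[of the claim]
Call the nonzero elements of $\F_q$, in either alphabet, \emph{light}. Each light letter has marginal probability $\asymp\eta$, and $P_X(\F_q\setminus\{0\})\le\eta$. Directly from the definition of $P$,
\[
P(0,0),\ P(0,\bot)\asymp1,\qquad P(x,\bot),\ P(0,y)\asymp\eta\quad\text{for light }x,y.
\]
Moreover, for every $y\in\F_q\cup\{\bot\}$ we have $P(0,y)\gtrsim P_X(0)P_Y(y)$, and $P(x,y)\gtrsim\eta P_X(x)P_Y(y)$ for light $x$. Let $c_0>0$ be a small constant, chosen below.

\emph{Case 1: $\Delta\ge c_0$.} Take $Q=Q_X\times Q_Y$ and let $a=Q_X(\F_q\setminus\{0\})$. Data processing gives $\Delta\ge a\ln(1/\eta)-\ln2$. Hence
\[
\KL(Q\|P)=\Delta+\E_{(x,y)\sim Q}\ln\frac{P_X(x)P_Y(y)}{P(x,y)}\le\Delta+a\ln\frac1\eta+O(1)\le2\Delta+O(1)\lesssim\Delta.
\]

\emph{Case 2: $\Delta<c_0$.} Let $\varphi(u)=u\ln u-u+1\ge0$, so that $\KL(Q\|P)=\sum P\varphi(Q/P)$, and likewise for the marginals. Let $\psi(p,d)=d\ln(1+d/p)$. The ratio $\varphi(u)/\psi(1,|u-1|)$ is positive and continuous on $[0,\infty)\setminus\{1\}$, and has positive finite limits at $1$ and at infinity. Therefore
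\[
p\,\varphi(p'/p)\asymp\psi(p,|p'-p|)\qquad(p>0,\ p'\ge0).
\]
The function $\psi$ decreases in $p$ and increases in $d$. Scaling either argument by a constant changes it by at most a constant factor.

Let $d_1$ be the largest of the deviations $|Q_X-P_X|$ and $|Q_Y-P_Y|$ over light letters, and let $d_2\ge d_1$ be the largest over all letters. Let $\tau$ be the minimum of $1$ and of the ratios $Q_X/P_X$ and $Q_Y/P_Y$ over light letters. Looking at the letters that attain these extrema, we get
\begin{equation}\label{eq:dev}
\psi(\eta,d_1)\lesssim\Delta,\qquad\psi(1,d_2)\lesssim\Delta,\qquad\eta\,\varphi(\tau)\lesssim\Delta,\qquad(1-\tau)\eta\lesssim d_1.
\end{equation}
Define, in this order,
\begin{align*}
Q(x,y)&=\tau P(x,y)&&(x\ne0,\ y\in\F_q),\\
Q(x,\bot)&=Q_X(x)-\textstyle\sum_{y\in\F_q}Q(x,y)&&(x\ne0),\\
Q(0,y)&=Q_Y(y)-\textstyle\sum_{x\ne0}Q(x,y)&&(y\in\F_q\cup\{\bot\}).
\end{align*}
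All columns and all rows $x\neq0$ have the required sums, and hence so does the row $x=0$. We check nonnegativity and the contribution to $\sum P\varphi(Q/P)$ for three groups of cells.
\begin{itemize}
\item The cells in the first line are nonnegative and contribute at most $\eta\,\varphi(\tau)$ in total. Each differs from $P$ by at most $(1-\tau)\eta\lesssim d_1$.
\item For light $x$ and $y$, we have $Q(x,\bot)\ge Q_X(x)-\tau P_X(x)\ge0$ and $Q(0,y)\ge Q_Y(y)-\tau P_Y(y)\ge0$. On these cells $P\asymp\eta$ and $|Q-P|\lesssim d_1$, so they contribute $O(\psi(\eta,d_1))$.
\item On $(0,0)$ and $(0,\bot)$ we have $P\asymp1$ and $|Q-P|\lesssim d_2$. By~\eqref{eq:dev}, $d_2\lesssim\sqrt{c_0}$, so these entries are nonnegative once $c_0$ is small enough. They contribute $O(\psi(1,d_2))$.
\end{itemize}
Thus $Q$ is a coupling, and~\eqref{eq:dev} gives $\KL(Q\|P)\lesssim\Delta$.
\qed\end{proof}

\end{document}
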